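# Improper continual learning: a superpolynomial obstruction, and the role of distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature extraction model of continual learning, a learner meets $k$ environments in sequence. It maintains one shared feature map, and for each environment it commits to a linear head that is never changed afterwards. Peng and Risteski showed that a *proper* learner can fail in this model, and left open what an improper learner, allowed more features of any form, can achieve.

We show that polynomial overparameterization does not remove the obstruction. There are sequences that joint training solves exactly with $r$ features, on which every continual learner with $\mathrm{poly}(r,\log k)$ features ends with average classification error $1/2-o(1)$, and with constant loss in regression. The result is unconditional. The learner may store all past data, use arbitrary real weights, and rebuild its features after every environment. For finite-precision learners the obstruction extends to non-linear heads. Conversely, for classification, $\tilde O(\sqrt k)\cdot\mathrm{poly}(r/\epsilon)$ features always suffice, and $\tilde O(r^4/\epsilon)$ suffice when the environments share an input distribution.

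## 1 Introduction

A continual learner must acquire new tasks without losing old ones, while its model stays small. The usual reason for optimism is that the tasks share a representation. If joint training could solve them all with a few features, one hopes that sequential training needs only moderately more.

Peng and Risteski [17] made this hope precise. In their model the features may be updated at any time, but the head of a finished task is frozen. They gave an efficient algorithm for linear features under isotropic inputs. They also gave a two-task example, built from a small convolutional network, on which every proper learner fails.

That example is solved by keeping one feature per task, so it says nothing about a learner with a little extra room. Since practical models are heavily overparameterized, the significance of the obstruction depends on the improper case, which [17] poses as an open problem.

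**The price of frozen heads:** We remove every restriction on the learner other than the frozen heads and the number of features. If $r$ features suffice for $k$ tasks jointly, how many are needed continually? We prove three results.

1. No polynomial in $r$ and $\log k$ is enough. With $r,\log k\le\rho$, a learner can need $\rho^{\Omega(\log\rho/\log\log\rho)}$ features to beat random guessing by a constant. This is our main result.

2. More expressive heads do not rescue a finite-precision learner. Polynomially many tasks already force an arbitrary polynomial gap. If the joint solution may also use non-linear heads, every two-server private information retrieval protocol yields a hard sequence, and the gap becomes much larger.

3. For classification at fixed accuracy, the obstruction requires the input distribution to change. With a common input distribution, $\mathrm{poly}(r/\epsilon)$ features serve any number of tasks. In general, about $\sqrt k$ features suffice. Neither bound needs a margin or any assumption on the feature class.

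## 2 Our results

### 2.1 Setup

Let $X$ be a finite input set. Write $\mathrm{sgn}(a)=1$ for $a\ge0$ and $\mathrm{sgn}(a)=-1$ otherwise. An environment, or task, is a distribution $\mathcal D$ over pairs $(x,y)$.

A sequence $\mathcal D_1,\dots,\mathcal D_k$ is **$r$-realizable** if there are $R^\star:X\to\mathbb R^r$ and $v_1^\star,\dots,v_k^\star\in\mathbb R^r$ such that, on the support of each $\mathcal D_t$,
$$y=\mathrm{sgn}\langle v_t^\star,R^\star(x)\rangle\quad\text{(classification)},\qquad\text{or}\qquad y=\langle v_t^\star,R^\star(x)\rangle\quad\text{(regression)}.$$
Performance is measured respectively by
$$\mathrm{err}_t(R,v)=\Pr_{\mathcal D_t}[\mathrm{sgn}\langle v,R(x)\rangle\ne y],\qquad \mathrm{loss}_t(R,v)=\tfrac12\,\mathbb E_{\mathcal D_t}(\langle v,R(x)\rangle-y)^2 .$$
Regression is the setting of [17].

**Definition 2.1 (Improper continual learner).** A learner with $m$ features knows $X,k,r$ and may be randomized. At step $t$ it receives a complete description of $\mathcal D_t$. It then outputs a head $v_t\in\mathbb R^m$ and an arbitrary map $R_t:X\to\mathbb R^m$. At any time $T\ge t$, task $t$ is evaluated using $(R_T,v_t)$.

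**Remark 2.2 (Power of the learner).** Memory, running time and precision are unlimited. Lower bounds in this model therefore cover sample-based learners, including those with full replay.

### 2.2 A superpolynomial obstruction

**Theorem 2.3 (Barrier for improper continual learning).** There is an absolute constant $C$ with the following property. For all integers $\ell\ge4$ and $1\le\tau\le\ell$, there is a distribution over $r$-realizable sequences of $k$ classification tasks on $\{\pm1\}^d$, with
$$r\le \ell^{3\tau},\qquad \log_2k\le d\le 2\ell^6\,4^{\ell/\tau},$$
on which every learner with $m$ features satisfies
$$\mathbb E\Big[\frac1k\sum_{t=1}^k\mathrm{err}_t(R_k,v_t)\Big]\ \ge\ \frac12-C\sqrt{\frac m{2^\ell}} .$$
The same holds for regression, with labels $|y|\le3/2$ and with $8\,\mathrm{loss}_t$ in place of $\mathrm{err}_t$.

Take $\tau=\lceil\sqrt{\ell/\log_2\ell}\,\rceil$. Then $r$ and $\log_2 k$ are at most $\rho=2^{\Theta(\sqrt{\ell\log\ell})}$, while
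$$2^\ell=\rho^{\Omega(\log\rho/\log\log\rho)}.$$
Hence **for every constant $c$, a learner with $(r\log k)^c$ features has average error $1/2-o(1)$.** Taking $\tau$ constant instead gives $r=(\log\log k)^{O(\tau)}$ and forces $(\log k)^{\tau/2-o(1)}$ features.

**Remark 2.4.** Every input distribution in the construction is uniform on a subcube, and all of them can be announced in advance. The learner may also know the class from which $R^\star$ is drawn.

**Remark 2.5 (Linear features).** Encoding each $x$ as a standard basis vector of $\mathbb R^{X}$ makes $R^\star$ linear. So the positive result of [17] does not extend to singular, task-dependent covariances, even with $\mathrm{poly}(r,\log k)$ features.

### 2.3 Obstructions for non-linear heads

A **$(p,q)$-learner** outputs feature maps $X\to\{0,1\}^p$. It chooses each frozen head from a family of at most $2^q$ functions $\{0,1\}^p\to\{\pm1\}$. The family is arbitrary but fixed in advance; for example, it could consist of all neural networks with a $q$-bit description.

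**Theorem 2.6 (Barrier for arbitrary heads).** Fix an integer $\kappa\ge1$, and let $L$ be a sufficiently large power of two.

**(a)** For each fixed $\delta\in(0,1)$ there is a distribution over $L^\delta$-realizable classification sequences on which every $(p,L^\kappa)$-learner has expected average error at least $1/2-2\sqrt{p/L}$. Here $|X|$ and $k$ are polynomial in $L$, and the true features and heads have integer entries of size polynomial in $L$.

**(b)** Suppose there is a one-round two-server private information retrieval (PIR) protocol for $L^{\kappa+2}$-bit databases, with perfect correctness, perfect privacy and $c$ bits of total communication. Then there is a distribution over sequences of at most $L2^c$ tasks with two properties:

- Each sequence is solved exactly by $2c$-bit features and heads from a fixed family of size at most $2^c$.
- Every $(p,L^\kappa)$-learner ends with expected error at least $1/2-2\sqrt{cp/L}$ on some task.

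A recent preprint [19, Theorem 22] gives such a protocol for $N$-bit databases with $c=2^{O((\log\log N)^2)}$. With that protocol, part (b) gives a much larger gap. If the true features, the true heads and the task index each take at most $\rho$ bits, a continual learner can need $2^{2^{\Omega(\sqrt{\log\rho})}}$ bits of features. Nothing else in this paper depends on [19].

### 2.4 Learning with few features

**Theorem 2.7 (Upper bounds for classification).** Let $\epsilon\in(0,1/2)$. There are learners that achieve $\mathbb E\,\mathrm{err}_t(R_T,v_t)\le\epsilon$ for all $t\le T\le k$, on every fixed $r$-realizable classification sequence, using

**(a)** $\tilde O(r^4/\epsilon)$ features, independently of $k$, if all tasks have the same input distribution;

**(b)** $\tilde O\big(\sqrt k\,(r^3+r/\epsilon^2)\big)$ features in general.

The notation $\tilde O$ hides logarithms of the displayed parameters. These bounds are information-theoretic. They control the number of features, but not the cost of finding or storing the feature map.

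## 3 Related work

**Continual learning in practice.** Frozen heads arise whenever an embedding model is updated while its downstream classifiers stay deployed. This problem is studied as backward-compatible representation learning [12, 21].

**Continual learning in theory.** The closest work is [17]. Chen, Papadimitriou and Peng [6] prove that improper continual PAC learning needs memory linear in $k$, and Knoblauch, Husain and Diethe [14] study the memory and computation needed for optimal continual learning. Those obstructions disappear for a learner that stores everything and computes freely, whereas ours remains. To our knowledge, no superpolynomial lower bound on the number of features was known for such a learner.

On the positive side, [2, 4] bound the number of features for structured classes. Wang, Zhang and Vinayak [24] bound the number of representation updates by a class-dependent task-eluder dimension. Theorem 2.7 involves no complexity measure of the class.

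**Online factorization and sign-rank.** Our question is an online version of the sign-rank of a partial matrix. Nikolov, Tang and Ullman [15] show that the $\gamma_2$ norm of a fully observed matrix can be matched online up to polylogarithmic factors. Theorem 2.3 rules out the analogous statement for partial sign-rank.

**Sources of the techniques.** Counting polynomial sign patterns to bound sign-rank goes back to Alon, Frankl and Rödl [1]; see [10] for a recent use with partial matrices. A direct count cannot work here, since our matrices have low sign-rank. We apply the count inside a hybrid argument.

Functions on nearly disjoint coordinate sets, and their collapse to small juntas under restriction, come from Nisan and Wigderson [16]. We need an ordered variant of their designs. Adding many messages and subtracting the unwanted ones is a standard pattern in PIR [7, 22]; see [9] for the first subpolynomial two-server protocol. The upper bounds use information projections [8] and $\epsilon$-nets [11], with subsampling in the spirit of Katz and Trevisan [13].

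## 4 Lower bound for improper learners

We prove Theorem 2.3. The tasks arrive in $L=2^\ell$ phases, and each input receives a new random label in every phase. Joint training packs these $L$ labels into one real feature. To read its own label, a head subtracts the contribution of all *later* phases. This takes few parameters, but a continual learner does not know them when it must commit.

Fresh labels alone do not prove a lower bound. A learner could store the labels of an input as successive digits of a real number, and have each head subtract the *earlier* digits. We therefore arrange that, within any task, later phases look simple and earlier phases look complicated.

**Notation and tools.** For $V\in\mathbb R^{L\times m}$, let $\mathrm{pat}(V)=\{\mathrm{sgn}(Vu):u\in\mathbb R^m\}\subseteq\{\pm1\}^L$. We use three standard facts.

- **(F1)** [18, 25] A list of $N$ real polynomials of degree at most $D$ in $P$ variables takes at most $(8eD\lceil N/P\rceil)^P$ sign vectors in $\{-,0,+\}^N$.
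- **(F2)** The set $\mathrm{pat}(V)$ is determined by the signs, in $\{-,0,+\}$, of all minors of $V$. (The minors identify a column basis and its chirotope, which determines the covectors [3, Ch. 3].) It has VC dimension at most $m$. Hence $|\mathrm{pat}(V)|\le(L+1)^m$, and $\mathbb E_y\max_{\sigma\in\mathrm{pat}(V)}|\langle y,\sigma\rangle|=O(\sqrt{mL})$ for uniform $y\in\{\pm1\}^L$ [23, §8.3].
- **(F3)** (Massart's lemma [20, Lemma 26.8].) For finite $\mathcal A\subseteq[-\beta,\beta]^M$ and uniform $y\in\{\pm1\}^M$, we have $\mathbb E\max_{a\in\mathcal A}\frac1M\langle y,a\rangle\le\beta\sqrt{2\ln|\mathcal A|/M}$.

### 4.1 Construction

Arrange the $d$ input coordinates in $n$ rows. For each phase $j\in[L]$ we choose two coordinate sets $A_j$ and $B_j$, where $B_j$ contains exactly one coordinate from each row.

- **Labels.** Let $f_j:\{\pm1\}^d\to\{\pm1\}$ be a uniformly random function of the coordinates in $A_j$. The functions $f_1,\dots,f_L$ are independent.
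- **Tasks.** Phase $j$ has one task for each assignment to the coordinates outside $B_j$, listed in a fixed order. The input of that task is uniform on the resulting subcube, and its label is $f_j(x)$.

The tasks of each phase partition $\{\pm1\}^d$ into equal parts, and $k=L2^{d-n}$. For regression, the label in phase $j$ is
$$y_j(x)=\sum_{i\le j}3^{\,i-j}f_i(x).$$
It satisfies $|y_j(x)-f_j(x)|<1/2$.

**Lemma 4.1 (Ordered design).** Let $n=3\ell(\ell+1)$ and $Q=\lceil n4^{\ell/\tau}\rceil$. With $Q+1$ coordinates per row, the sets can be chosen so that

1. $|A_j\cap B_i|<\tau$ whenever $i<j$;
2. $|A_j\cap B_i|\ge3\ell$ whenever $i\ge j$.

*Proof.* Identify the phases with $\{0,1\}^\ell$ in lexicographic order. Split the rows into levels $0,\dots,\ell$, each with $3\ell$ rows, and number the columns $0,\dots,Q$.

For each binary string $u$ of length at most $\ell$, form a block $I_u$ by choosing one coordinate from each row of level $|u|$. All choices are independent and uniform over columns $1,\dots,Q$. Define
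$$A_j=I_j\cup\bigcup_{u:\ u0\text{ is a prefix of }j}I_u,\qquad B_j'=I_j\cup\bigcup_{u:\ u1\text{ is a prefix of }j}I_u .$$
Each set uses at most one block per level. Obtain $B_j$ from $B_j'$ by adding the column-$0$ coordinate of every row that $B_j'$ misses. No $A_j$ contains a column-$0$ coordinate.

For property 2, note first that $I_j\subseteq A_j\cap B_j$. If $i>j$, let $u$ be their longest common prefix. Then $u0$ is a prefix of $j$ and $u1$ is a prefix of $i$, so $I_u\subseteq A_j\cap B_i$.

For property 1, let $i<j$. No string $u$ contributes its block to both $A_j$ and $B_i'$, since that would imply $j\le i$. Thus each row contains a common coordinate with probability at most $1/Q$, independently across rows. It follows that
$$\Pr[|A_j\cap B_i|\ge\tau]\le(n/Q)^\tau\le L^{-2}.$$
There are fewer than $L^2$ pairs, so some choice of blocks works for all of them. ∎

Fix such a design. For $\ell\ge4$ we have $n+1\le\ell^3$. Therefore $d=n(Q+1)\le2\ell^64^{\ell/\tau}$, and $k\le2^d$.

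### 4.2 Analysis

The proof has three steps.

1. Property 1 shows that every sequence is realizable with few features (Section 4.2.1).
2. We optimize out the learner's feature map, leaving a quantity that depends only on its heads and the labels (Section 4.2.2).
3. Property 2 lets us replace the true labels by independent ones, one phase at a time (Section 4.2.3).

#### 4.2.1 Realizability

For a set $S$ of rows, let $\chi_S(x)$ be the product of all coordinates of $x$ in those rows.

**Lemma 4.2 (Cancellation).** Suppose $|A_j\cap B_i|<\tau$. On any subcube of phase $i$, the function $f_j$ is a linear combination of $\{\chi_S:|S|<\tau\}$. The coefficients can be taken to be multiples of $2^{-\tau}$ in $[-1,1]$.

*Proof.* Each row has exactly one free coordinate on the subcube. That coordinate equals the product of its row, up to a sign that is constant on the subcube. The restriction of $f_j$ depends on fewer than $\tau$ free coordinates, and its Fourier expansion gives the claim. ∎

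Now define
$$R^\star(x)=\big(z(x),\ (\chi_S(x))_{|S|<\tau}\big),\qquad z=\sum_{j=1}^L3^jf_j .$$
The dimension is at most $1+(n+1)^{\tau-1}\le\ell^{3\tau}$. We have
$$y_i=3^{-i}\Big(z-\sum_{j>i}3^jf_j\Big).$$
By property 1 and Lemma 4.2, the right side is linear in $R^\star$ on each subcube of phase $i$. This realizes the regression labels exactly. Since $\mathrm{sgn}(y_i)=f_i$, it realizes the classification labels too.

#### 4.2.2 Reduction

We may assume $m\le L$, since the bound is otherwise trivial. By conditioning on its coins, we may also assume the learner is deterministic.

Let $V_j(x)\in\mathbb R^m$ be the head of the phase-$j$ task containing $x$. Let $V(x)$ be the $L\times m$ matrix with these rows. We use only two properties of the learner:

- $V_j(x)$ is determined by $x$ and $f_1,\dots,f_j$;
- $V_j(x)$ does not depend on the coordinates of $x$ in $B_j$.

For a matrix $V$ and $y\in\{\pm1\}^L$, put
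$$\Phi(V,y)=\frac1L\max_{\sigma\in\mathrm{pat}(V)}|\langle y,\sigma\rangle| .$$
Write $f(x)=(f_1(x),\dots,f_L(x))$. Whatever the final feature vector $R_k(x)$ is, the $L$ predictions made at $x$ form an element of $\mathrm{pat}(V(x))$. Hence, for uniform $x$,
$$\frac1k\sum_t\mathrm{err}_t(R_k,v_t)\ \ge\ \frac12-\frac12\,\mathbb E_x\,\Phi(V(x),f(x)).\tag{1}$$

#### 4.2.3 Hybrid argument

**Lemma 4.3.** $\mathbb E_{f,x}\,\Phi(V(x),f(x))=O(\sqrt{m/L})$.

*Proof.* Let $\Phi_j(V;y_1,\dots,y_j)$ be the average of $\Phi(V,y)$ over uniform $y_{j+1},\dots,y_L$. Define
$$H_j=\mathbb E_{f,x}\,\Phi_j\big(V(x);f_1(x),\dots,f_j(x)\big).$$
In every hybrid, $V(x)$ consists of the heads produced on the true sequence. We want to bound $H_L$. By (F2), $H_0=O(\sqrt{m/L})$. It therefore suffices to prove
$$H_j-H_{j-1}\le O\Big(\frac1L\sqrt{\frac mL}\Big)\qquad\text{for every }j\in[L].\tag{2}$$

Set
$$\Delta_j(V;y_{<j})=\tfrac12\big(\Phi_j(V;y_{<j},1)-\Phi_j(V;y_{<j},-1)\big).$$
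Flipping one label changes $\Phi$ by at most $2/L$, so $|\Delta_j|\le1/L$. Since $\Phi_j-\Phi_{j-1}=y_j\Delta_j$,
$$H_j-H_{j-1}=\mathbb E_{f,x}\big[f_j(x)\,\Delta_j(V(x);f_{<j}(x))\big].\tag{3}$$

Condition on $f_1,\dots,f_{j-1}$ and on the coordinates of $x$ outside $A_j$. Then $x$ is uniform on a subcube $K$ with $M=2^{|A_j|}\ge L^3$ points. The labels $(f_j(x))_{x\in K}$ are independent uniform signs, and all heads from phases before $j$ are fixed.

The heads from phases $i\ge j$ may depend on $f_j$ arbitrarily, but few of them are used on $K$. By property 2, the number of phase-$i$ tasks that meet $K$ is
$$2^{|A_j\setminus B_i|}\le M/L^3 .$$
All such heads together have at most $P=mM/L^2$ real entries. Replace these entries by variables $\theta\in\mathbb R^P$, adding unused variables if necessary, and call the resulting matrices $V^\theta(x)$. Consider
$$\mathcal A=\Big\{\big(\Delta_j(V^\theta(x);f_{<j}(x))\big)_{x\in K}:\ \theta\in\mathbb R^P\Big\}.$$
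This set is determined by the conditioning. It contains the vector arising from the learner's actual heads, whatever $f_j,\dots,f_L$ turn out to be.

By (F2), a member of $\mathcal A$ is determined by the signs of the minors of the $M$ matrices $V^\theta(x)$. Each matrix has at most $\binom{L+m}{m}\le4^L$ minors, and each minor has degree at most $m$ in $\theta$. By (F1),
$$\ln|\mathcal A|\le P\ln\Big(8em\Big\lceil\frac{L^24^L}{m}\Big\rceil\Big)=O(PL)=O(mM/L).$$
By (F3), the conditional expectation in (3) is at most
$$\mathbb E_{f_j}\max_{a\in\mathcal A}\frac1M\sum_{x\in K}f_j(x)\,a_x\ \le\ \frac1L\sqrt{\frac{2\ln|\mathcal A|}M}=O\Big(\frac1L\sqrt{\frac mL}\Big).$$
This proves (2). ∎

*Proof of Theorem 2.3.* The parameter bounds and realizability were established above. The classification bound follows from (1) and Lemma 4.3.

For regression, the labels through phase $j$ are again determined by $f_1,\dots,f_j$. So the same argument bounds from below the frequency with which the sign of a prediction differs from $f_j(x)$. Each such event costs loss at least $\frac12y_j(x)^2\ge\frac18$. ∎

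The threshold $m\approx L$ is tight for this construction, since the features $f_1,\dots,f_L$ solve it online.

## 5 Lower bound for non-linear heads

We prove Theorem 2.6. For finite-precision learners, fresh labels are enough, and the following lemma covers both parts.

**Lemma 5.1 (Fresh labels).** Let $f_1,\dots,f_L:[b]\to\{\pm1\}$ be independent uniformly random functions, and let inputs have the form $(\xi,s)$ with $s\in[c]$. Suppose that for each phase $j$ there is a random tuple $(\xi,s,t,i)$, independent of the functions, such that:

1. the law of $\xi$ is the same in every phase;
2. $t$ is a task of phase $j$, and $i$ is uniform on $[b]$ given $t$;
3. $\mathcal D_t$ is the law of $((\xi,s),f_j(i))$ given $t$.

Then the expected final error of any $(p,q)$-learner on task $t$, with $j$ uniform, is at least $1/2-\sqrt{cp/L}-\sqrt{q/b}$.

*Proof.* Fix the learner's coins, and let $g_t$ be its head for task $t$. For $u\in(\{0,1\}^p)^c$, define
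$$\varphi_j(\xi,u)=\mathbb E\big[f_j(i)\,g_t(u_s)\ \big|\ \xi\big]\in[-1,1],$$
where the expectation is over the phase-$j$ tuple only. By condition 1, the learner's average correlation with the labels is at most $\mathbb E_\xi\max_u\frac1L\sum_j\varphi_j(\xi,u)$.

For each $\xi$, apply the exponential weights bound [5, Theorem 2.2] to the $2^{cp}$ choices of $u$. It gives distributions $w_j(\xi)$, each determined by the earlier payoffs, such that
$$\max_u\frac1L\sum_j\varphi_j(\xi,u)\le\frac1L\sum_j\mathbb E_{u\sim w_j(\xi)}\varphi_j(\xi,u)+\sqrt{2cp/L}.$$
In particular, $w_j$ is determined by $f_1,\dots,f_{j-1}$.

Condition on these functions and on $t$. For any head $g$,
$$\mathbb E\big[f_j(i)\,\mathbb E_{u\sim w_j(\xi)}g(u_s)\ \big|\ t\big]=\frac1b\sum_{i=1}^bf_j(i)\,a_i(g),$$
where the numbers $a_i(g)\in[-1,1]$ do not depend on $f_j$. By (F3), the expected maximum of this expression over the at most $2^q$ heads is at most $\sqrt{2q/b}$.

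The expected correlation is thus at most $\sqrt{2cp/L}+\sqrt{2q/b}$. The claim follows because the error equals $(1-\text{correlation})/2$. ∎

*Proof of Theorem 2.6(a).* Let $n=(\kappa+1)\log_2L$. Choose $\gamma\in(0,1/2)$ with $(\kappa+1)H_2(\gamma)<\delta$, where $H_2$ is the binary entropy. Set $\tau=\lceil\gamma n\rceil$ and $Q=\lceil4^{1/\gamma}\rceil$.

Use the tasks of Section 4.1 with $n$ rows of $Q$ coordinates. Let $A_j=B_j$ contain one random coordinate from each row. Two such sets share at least $\tau$ coordinates with probability at most $2^nQ^{-\tau}\le2^{-n}\le L^{-2}$. Fix a choice in which all pairwise intersections are smaller than $\tau$.

Take as features $z=\sum_jf_j$ and $(\chi_S)_{|S|<\tau}$. For large $L$ there are at most $1+2^{H_2(\gamma)n}\le L^\delta$ of them. By Lemma 4.2, on each subcube of phase $i$ the function
$$2^\tau f_i=2^\tau\Big(z-\sum_{j\ne i}f_j\Big)$$
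is a linear combination of these features, with integer coefficients of size at most $2^\tau L$. Also $k\le|X|=2^{nQ}=L^{O(1)}$.

Apply Lemma 5.1 with $c=1$, $b=2^n=L^{\kappa+1}$ and $q=L^\kappa$. In phase $j$, let $\xi$ be a uniform input, $t$ the subcube containing it, and $i$ its restriction to $A_j$. ∎

*Proof of Theorem 2.6(b).* In the protocol, a client with index $i$ draws queries $(\alpha,\beta)$ and sends one to each server. The law of each query alone does not depend on $i$. Each answer is a fixed-length function of the database and that server's query, and the client always recovers bit $i$.

Say that $(\alpha,\beta)$ *serves* $i$ if it has positive probability under $i$. The two answers determine every bit that the pair serves. Since they contain at most $c$ bits, a pair serves at most $c$ indices.

Take a uniformly random database and split it into $L$ blocks $f_1,\dots,f_L$ of length $b=L^{\kappa+1}$. Phase $j$ has one task for each possible second query $\beta$. A sample from this task is produced as follows.

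1. Choose $i$ uniformly in block $j$, and draw $\alpha$ conditionally on $(i,\beta)$.
2. Let $s\in[c]$ be the position of $i$ among the indices served by $(\alpha,\beta)$.
3. Output the input $(\alpha,s)$, labelled by bit $i$.

For the joint solution, let the feature vector record $\alpha$, $s$ and the first answer. Let the head record $\beta$ and the second answer. Together they determine the label, by a rule that depends only on the protocol.

Finally, draw $\beta$ from its law in the protocol and put $\xi=\alpha$. Privacy against the first server gives condition 1 of Lemma 5.1, and privacy against the second gives condition 2. The lemma bounds a weighted average of the expected task errors, so some task attains the bound. ∎

## 6 Continual learning with few features

We prove Theorem 2.7. The learner occasionally appends a few random feature maps that are consistent with the past. An entropy potential limits how often it must do so.

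### 6.1 Algorithm

Only finitely many families of classifiers on $X$ have the form $\{x\mapsto\mathrm{sgn}\langle v,h(x)\rangle:v\in\mathbb R^r\}$ for some $h:X\to\mathbb R^r$. Choose one map $h$ for each family. Let $\mathcal H_t$ be the set of chosen maps that realize $\mathcal D_1,\dots,\mathcal D_t$. These sets are nonempty and decreasing.

The *type* of $h$ on a tuple $S$ of inputs is $\mathrm{pat}$ of the matrix with rows $(h(x))_{x\in S}$. For a parameter $N$, let $\mathcal T=\{\mathrm{pat}(V):V\in\mathbb R^{N\times r}\}$. An $N\times r$ matrix has at most $(N+1)^r$ minors, so (F1) and (F2) give
$$\Gamma:=\ln|\mathcal T|=O(Nr^2\log(N+1)).$$

**Reference sample.** We use distributions $\mu_1,\dots,\mu_N$ on $X$, specified below. The first $N_t$ of them are known at time $t$, where $N_t$ is nondecreasing. Let $S_t$ consist of independent draws from $\mu_1,\dots,\mu_{N_t}$, and put $\bar\mu_t=\mu_1+\dots+\mu_{N_t}$. The learner only takes expectations over $S_t$ and never draws it.

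**Potential.** For a distribution $\pi$ over maps, let $P_t^\pi$ be the joint law of $S_t$ and the type on $S_t$ of an independent $h\sim\pi$. Let $\nu_t$ be the joint law of $S_t$ and an independent uniform member of $\mathcal T$, projected onto its first $N_t$ coordinates. Define
$$K_t=\min_{\pi\text{ on }\mathcal H_t}\mathrm{KL}(P_t^\pi\,\|\,\nu_t),$$
and let $\pi_t$ attain the minimum. Given $S_t$, every possible type has probability at least $1/|\mathcal T|$ under $\nu_t$. Hence $0\le K_t\le\Gamma$.

> **Algorithm 1.** Set $E=N+1+4\Gamma$ and $J=\lceil\log_2(E/\epsilon)\rceil$. For $t=1,\dots,k$:
>
> 1. Start a new epoch if $t=1$, if $N_t$ has changed, or if $K_t$ exceeds its value at the start of the current epoch by more than $1/4$.
> 2. At the start of an epoch, draw $J$ independent maps from $\pi_t$ and write them into unused feature coordinates.
> 3. Among this epoch's maps $h$ and all $v\in\mathbb R^r$, minimize the $\bar\mu_t$-mass of the *error set*: the inputs in the support of $\mathcal D_t$ that $\mathrm{sgn}\langle v,h(\cdot)\rangle$ mislabels. Output $v$, padded with zeros.

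### 6.2 Analysis

**Lemma 6.1 (Potential).** For $t\le t'$, we have $\mathrm{KL}(P_t^{\pi_{t'}}\,\|\,P_t^{\pi_t})\le K_{t'}-K_t$. Consequently there are at most $E$ epochs.

*Proof.* The set $\{P_t^\pi:\pi\text{ on }\mathcal H_t\}$ is convex and contains $P_t^{\pi_{t'}}$. The Pythagorean inequality for information projections [8] gives
$$\mathrm{KL}(P_t^{\pi_{t'}}\,\|\,P_t^{\pi_t})\le\mathrm{KL}(P_t^{\pi_{t'}}\,\|\,\nu_t)-K_t .$$
By data processing, the first term on the right is at most $K_{t'}$. Thus $K_t$ is nondecreasing, and it triggers at most $4\Gamma$ epochs. Changes of $N_t$ trigger at most $N$ more. ∎

**Lemma 6.2 (Coverage).** There is $\lambda=O(r\log(N+1)+\log k)$ such that, with probability at least $1-\epsilon$, every error set chosen by Algorithm 1 has $\bar\mu_t$-mass below $\lambda$. If the tasks share an input distribution, the term $\log k$ can be omitted.

The proof is in Appendix A.

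*Proof of Theorem 2.7(a).* Let every $\mu_i$ be the common input distribution, and let $N_t=N$. Choose $N=O(\frac r\epsilon\log\frac r\epsilon)$ so that $\lambda/N\le\epsilon$. By Lemma 6.2, with probability at least $1-\epsilon$ every task has error at most $\epsilon$. Features in use never change, so this persists. The number of features is at most $rEJ=\tilde O(r^4/\epsilon)$. Replace $\epsilon$ by $\epsilon/2$. ∎

For part (b), divide time into blocks of $w=\lceil\sqrt k\rceil$ tasks. Let $N=\lfloor k/w\rfloor$ and $N_t=\lfloor(t-1)/w\rfloor$. Let $\mu_i$ be the average input distribution of block $i$.

Write $\mathcal D_t(x)$ for the mass of input $x$, and put $M_t(x)=\sum_{i\le t}\mathcal D_i(x)$. Then $\bar\mu_t=M_{wN_t}/w$. Set $\Lambda=\lambda/\epsilon$, and call $(x,t)$ *covered* if $\bar\mu_t(x)\ge\Lambda\mathcal D_t(x)$. At time $T\ge t$, call $(x,t)$ *exceptional* if it is not covered and $\mathcal D_t(x)>(\epsilon/k)M_T(x)$.

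**Lemma 6.3 (Few exceptions).** At any time, each input is exceptional for at most $W=O(\Lambda w\log(k/\epsilon))$ tasks.

This proof is also in Appendix A.

*Proof of Theorem 2.7(b).* Run Algorithm 1 with $\lceil W/\epsilon\rceil$ additional features, called slots. Give each task an independent uniform slot. Its head has weight $1$ on that slot and $0$ on the others.

At time $T$, fill the slots of $R_T(x)$ as follows. If a slot belongs to an exceptional task of $x$, select one such task and enter a value large enough, and of the correct sign, to make its prediction at $x$ correct. Otherwise enter zero.

Fix $t\le T$. An error on task $t$ requires one of four events.

1. The conclusion of Lemma 6.2 fails. This has probability at most $\epsilon$.
2. That conclusion holds, and $x$ is a covered point of the error set. Such points have $\mathcal D_t$-mass at most $\lambda/\Lambda=\epsilon$.
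3. The pair $(x,t)$ is neither covered nor exceptional. Such points have mass at most $(\epsilon/k)\sum_xM_T(x)\le\epsilon$.
4. Another exceptional task of $x$ shares the slot of $t$. By Lemma 6.3, this has probability at most $\epsilon$.

The expected error is at most $4\epsilon$. The number of features is at most $rEJ+\lceil W/\epsilon\rceil=\tilde O(\sqrt k(r^3+r/\epsilon^2))$. Replace $\epsilon$ by $\epsilon/4$. ∎

## 7 Conclusion

A small shared representation does not guarantee that a polynomially larger one can be learned continually. Committing to heads is costly even with perfect memory and unlimited computation.

Two questions remain open. First, for linear heads there is a wide gap between our quasi-polynomial lower bound and the $\sqrt k$ upper bound. In particular, we do not know whether polylogarithmically many features suffice when $r$ and $\epsilon$ are constant. Second, our learners are not computationally efficient. It would be useful to know which feature classes admit an efficient version of Theorem 2.7(a).

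## A Missing proofs from Section 6

*Proof of Lemma 6.2.* The epochs depend only on the task sequence. Fix an epoch $[t,t']$, and draw $h\sim\pi_t$ independently of $S_t$.

Let $G$ be the event that, for every task in the epoch, some head on $h$ correctly labels all points of $S_t$ in that task's support. This event depends only on $S_t$ and the type of $h$ on $S_t$. It has probability one under $P_t^{\pi_{t'}}$. Data processing and Lemma 6.1 give
$$-\ln P_t^{\pi_t}(G)\le K_{t'}-K_t\le1/4,$$
so $\Pr[G]\ge3/4$.

Now fix $h$, and consider the error sets of all heads on all tasks of the epoch. By (F2), they have at most $\Pi=k(2N+1)^r$ traces on any $2N$ points. With a common input distribution, each error set is the disagreement set, within the common support, of a halfspace on $h$ and a halfspace on $R^\star$. In that case we can take $\Pi=(2N+1)^{2r}$. Put $\lambda=2\log_2(16\Pi)\ge8$.

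We claim that, with probability at least $3/4$, the sample $S_t$ meets every error set of $\bar\mu_t$-mass at least $\lambda$. Let $S_t'$ be an independent copy of $S_t$. If such a set misses $S_t$, then by Chebyshev's inequality it contains at least $\lambda/2$ points of $S_t'$ with probability at least $1/2$.

Next, swap corresponding points of the two samples independently at random, which preserves their joint law. A fixed trace with at least $\lambda/2$ points avoids the first sample with probability at most $2^{-\lambda/2}$. So the claim fails with probability at most $2\Pi\,2^{-\lambda/2}\le1/4$.

With probability at least $1/2$, both $G$ and the event in the claim hold. In that case every task in the epoch has a head on $h$ whose error set has mass below $\lambda$. This conclusion is a property of $h$ alone. Hence all $J$ draws of the epoch lack it with probability at most $2^{-J}\le\epsilon/E$. A union bound over the epochs finishes the proof. ∎

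*Proof of Lemma 6.3.* Fix $x$ and $T$, and let $t_1$ be the first exceptional task of $x$. Since $M_{t_1}(x)>(\epsilon/k)M_T(x)$, the quantity $M_t(x)$ grows by a factor less than $k/\epsilon$ between times $t_1$ and $T$.

Set aside the block containing $t_1$. Also set aside each later block, truncated at $T$, during which $M_t(x)$ more than doubles. These blocks contain at most $w(1+\log_2(k/\epsilon))$ tasks.

Every remaining exceptional task $t$ is uncovered, so
$$M_{t-1}(x)\le2M_{wN_t}(x)<2\Lambda w\,\mathcal D_t(x).$$
It therefore increases $M_{t-1}(x)$ by a factor of at least $1+1/(2\Lambda w)$. This can happen at most $2\Lambda w\log_2(k/\epsilon)$ times. Adding the two counts proves the lemma. ∎
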